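# Minimax rate exponents for continuous-time system identification in closed-loop with an unknown analog controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refined instrumental variable methods are known to be inconsistent when a continuous-time plant is sampled inside a loop with an analog controller. This paper studies what any estimator can achieve when that controller is unknown and its order is not bounded. We consider a stable, strictly proper, scalar plant of known order, a zero-order-hold reference, and a fixed sampling period. If the controller is unrestricted and the disturbance is held between samples, all such plants with the same nonzero static gain explain the data exactly. We then assume that the plant and closed-loop poles lie in a known smooth region inside the Nyquist strip, and that the plant parameters and the control sensitivity obey known bounds. For a white reference, we construct an estimator that is consistent for every such loop, with error at most $N^{-\gamma+o(1)}$ from $N$ samples. With held disturbances and Gaussian sensor noise, the exponent is minimax optimal near every interior loop of the class. It takes one of two values, both given by harmonic measures and both below $1/2$.

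## 1 Introduction

Continuous-time models are usually estimated from samples, and often from samples taken under feedback. The plant responds to its input at all times, so an estimator must account for what the input does between samples. A digital controller settles this question through its hold device. An analog controller does not.

The standard tools are the simplified refined instrumental variable method for continuous-time systems (SRIVC) [20] and its closed-loop variant CLSRIVC [3]. Building on the open-loop analysis in [14], González, Pan, Rojas and Welsh [6] showed that these methods are generically consistent under a digital controller, subject to technical conditions. They also showed that both are inconsistent under an analog controller, and that oversampling [8] reduces the bias. This leaves open whether the gap between the two settings comes from the algorithms or from the data.

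The question matters most when the controller is unknown. Under digital control, instruments formed from delayed references give the rate $N^{-1/2}$ without any model of the controller [4]. Under analog control, one can fit a parametric model of the whole loop, but this needs a controller model. Other approaches use multisine excitation [7], let the sampling period tend to zero [11, 12], or estimate covariances on a continuum of time lags [15]. We are not aware of upper or lower bounds that are uniform in the controller order, for a held reference and a fixed sampling period.

For stable, strictly proper, scalar plants of known order, our contributions are as follows:

- We show that an unrestricted analog controller can hide everything about the plant except its nonzero static gain, when the reference and disturbance are held between samples.
- We give an estimator that is consistent for every loop in a bounded class with poles in a known region inside the Nyquist strip. It needs a white reference, but no noise model and no bound on the controller order.
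- We find the exact minimax rate exponent for this class, globally and near each interior loop. The lower bound assumes held disturbances and Gaussian sensor noise. The exponent is below $1/2$ at every admissible sampling period, and remains so under oversampling by any fixed factor.

The proofs use three known ideas. The first is the reduction of minimax rates to a modulus of continuity [2]. The second is that analytic continuation under an a priori bound obeys power laws governed by potential theory [1, 9, 13, 18]. The third is the use of logarithmic limits on several sheets in rational approximation [5, 17]. In our problem two sampled signals are coupled by the plant on one sheet of the logarithm only. The main new steps are a maximum principle for such pairs and a matching dual argument.

Section 2 describes the setting, and Section 3 defines the estimator and the exponents. Section 4 treats unrestricted controllers. Section 5 contains the main theorem, Section 6 gives examples, and Section 7 concludes. Two lemmas are proved in the Appendix.

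## 2 Closed-loop setting

The plant is $G=B/A$, where
$$A(s)=1+a_1s+\dots+a_ns^n,\qquad B(s)=b_0+\dots+b_ms^m,\qquad m<n,$$
and $\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$. The controller $C=F/L$ is a proper, real rational, continuous-time transfer function. As in Setting 1 of [6], the loop is $u=C(r-y)$, $y=Gu+v$. It starts at rest, so
$$u=S(r-v),\qquad y=T(r-v)+v,\qquad S=\frac{C}{1+GC},\quad T=GS.$$
For a stable plant, the formula $C=S/(1-GS)$ maps the stable proper functions $S$ onto the stabilizing controllers. We therefore describe a loop by $\xi=(\theta,S)$.

Let $t_k=kh$. A signal is *held* if it is constant on each interval $[t_k,t_{k+1})$. The reference is held, with values $r_k$. The data are $r_k$ and
$$x_k=[u(t_k),\ y(t_k)]^\top+e_k,\qquad 0\le k<N,$$
where $e_k$ is sensor noise. The setting of [6] has $e_k=0$.

Let $g_j(\xi)\in\mathbb R^2$ be the pulse response of the zero-order-hold equivalent of $[S,T]^\top$, and put
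$$d(\xi,\xi')=\sum_{j\ge0}|g_j(\xi)-g_j(\xi')|.$$
Here $|\cdot|$ is the Euclidean norm. For a polynomial it denotes the norm of the coefficient vector. The stable half of the Nyquist strip is $\Sigma=\{\operatorname{Re}s<0,\ |\operatorname{Im}s|<\pi/h\}$.

**Assumption 1.** The set $K\subset\Sigma$ is compact, symmetric about the real axis, and bounded by a $C^\infty$ Jordan curve. Its interior is $K^\circ$.

**Assumption 2.** The parameter lies in a compact set $\Theta$. For every $\theta\in\Theta$, we have $a_n\ne0$, the polynomials $A$ and $B$ are coprime, and the zeros of $A$ lie in $K^\circ$. The function $S$ is real rational and satisfies
$$\|S\|:=\sup_{s\notin K}|S(s)|\le M,\qquad |S(0)|\ge 1/M. \tag{1}$$

The class of these loops is denoted by $\mathcal L$, and $K,\Theta,M$ are known. The order of the controller is unrestricted. Any loop with $S(0)\neq0$ whose plant and closed-loop poles lie in $\Sigma$ belongs to some such class.

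A loop is *interior* if $\theta$ is interior to $\Theta$ and both inequalities in (1) are strict. We write
$$\mathcal N_\rho(\xi_0)=\{\xi\in\mathcal L:\ |\theta-\theta_0|+\|S-S_0\|\le\rho\}.$$

The law of $(r,v,e)$ does not depend on $\xi$. Assumption 3 is used for upper bounds and Assumption 4 for lower bounds. They can hold together.

**Assumption 3.** The $r_k$ are i.i.d. with mean zero, variance one and finite eighth moment. The pair $(v,e)$ is independent of $r$. The measurable process $v(t)$ and the sequence $e_k$ have uniformly bounded fourth moments.

**Assumption 4.** The signals $r$ and $v$ are held and have uniformly bounded second moments. The $e_k$ are i.i.d. Gaussian with mean zero and covariance $\sigma^2I$, $\sigma>0$, and are independent of $(r,v)$.

## 3 The estimator and the rate exponents

The estimator has two steps. The first uses delayed references as instruments. With $J=\lceil(\log N)^2\rceil$, it computes
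$$\hat g_j=\frac1{N-j}\sum_{k=j}^{N-1}x_kr_{k-j},\qquad 0\le j\le J.$$
The second chooses $\hat\xi_N=(\hat\theta_N,\hat S_N)\in\mathcal L$ that minimizes
$$\sum_{j=0}^{J}|\hat g_j-g_j(\xi)| \tag{2}$$
to within $1/N$. For measurability, we take the first such element of a fixed countable $d$-dense subset of $\mathcal L$. No measured signal is interpolated. For fixed $\theta$ and a fixed sign of $S(0)$, the problem is convex in $S$.

The exponents are defined by two harmonic functions.

- Let $E=\{e^{hs}:s\in K\}$. Let $\tilde\omega$ be harmonic in the unit disc minus $E$, equal to $1$ on $E$ and to $0$ on the unit circle. Put $\omega(s)=\tilde\omega(e^{hs})$ and $\omega_0=\tilde\omega(0)$.
- Let $\nu$ be the bounded harmonic function in $\Sigma\setminus K$ that equals $1$ on $\partial K$ and $0$ on $\partial\Sigma$.

**Definition 1 (Rate exponents).** Let $\Gamma=(1-\omega)/(2-\omega-\nu)$ on $\Sigma\setminus K$, and set
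$$\gamma_1=\frac{1-\omega_0}{2-\omega_0},\qquad \gamma_2=\min_{\partial K}\Gamma=\min_{\partial K}\frac{|\nabla\omega|}{|\nabla\omega|+|\nabla\nu|}.$$

By Lemma A.1, $\Gamma$ extends continuously to $\partial K$ and
$$0<\gamma_1<\gamma_2<\tfrac12 .$$
Both numbers depend only on $K$ and $h$.

**Definition 2 (Low-order loop).** A loop is *low-order* if $S/A$ is rational of McMillan degree less than $n+m$. We set $\gamma(\xi)=\gamma_1$ for low-order loops and $\gamma(\xi)=\gamma_2$ otherwise.

Note that $S/A=F/(AL+BF)$. If the controller cancels no plant pole, the loop is therefore low-order exactly when the controller order is less than $m$.

## 4 Analysis for unrestricted controllers

We first show that some restriction on the loop is necessary.

**Theorem 1.** *Let $C$ stabilize a stable, strictly proper plant $G$ with $G(0)\ne0$. Let $G'$ be any stable, strictly proper plant with $G'(0)=G(0)$. Then there is a proper rational controller $C'$ that stabilizes $G'$ and produces the same samples $u(t_k),y(t_k)$ for all held signals $r$ and $v$.*

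*Proof.* Write $G'=B'/A'$ with $A'(0)=1$. Let $q=\deg A'$, let $a'_q$ be the leading coefficient of $A'$, and let $b_0=G(0)$. Denote the step responses of $S$ and $T$ by $u_s$ and $y_s$. Each is a constant plus a decaying exponential polynomial. Moreover, $y_s(0)=0$ and $u_s-y_s/b_0$ decays.

We construct a function $\zeta$ such that, at every $t_k$,
$$\zeta=y_s/b_0,\qquad \zeta^{(j)}=0\ \ (0<j<q),\qquad \zeta^{(q)}=(u_s-y_s/b_0)/a_q'. \tag{3}$$
Take $\zeta(t)=\sum_{j=0}^q w_j(t)\sin^j(2\pi t/h)$ with $w_0=y_s/b_0$. The value $\zeta^{(j)}(t_k)$ is $j!(2\pi/h)^jw_j(t_k)$ plus the $j$th derivative of the preceding terms. Hence (3) can be solved successively, with $w_1,\dots,w_q$ decaying exponential polynomials.

The Laplace transform $Z$ of $\zeta$ is rational and $O(s^{-q-1})$. Thus $S'=sA'Z$ is proper and stable. The step responses of $S'$ and $G'S'$ are $A'(d/dt)\zeta$ and $B'(d/dt)\zeta$. By (3), they agree with $u_s$ and $y_s$ at every $t_k$. The controller $C'=S'/(1-G'S')$ therefore has the required properties. ∎

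Consequently, no estimator is consistent for all stabilizing analog controllers, even without noise.

## 5 Analysis for loops with poles in the Nyquist strip

The main result is the following.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

1. *Under Assumption 3, $\hat\theta_N\to\theta$ almost surely for every loop in $\mathcal L$, and*
$$\sup_{\mathcal L}\mathbb E|\hat\theta_N-\theta|\le N^{-\gamma_1+o(1)}.$$
*If $m=0$, this holds with $\gamma_2$ in place of $\gamma_1$. For every $\xi_0\in\mathcal L$ and all sufficiently small $\rho>0$,*
$$\sup_{\mathcal N_\rho(\xi_0)}\mathbb E|\hat\theta_N-\theta|\le N^{-\gamma(\xi_0)+o(1)}.$$

2. *Under Assumption 4, for every interior loop $\xi_0$ and every $\rho>0$,*
$$\inf_{\tilde\theta_N}\ \sup_{\mathcal N_\rho(\xi_0)}\mathbb E|\tilde\theta_N-\theta|\ge N^{-\gamma(\xi_0)-o(1)},$$
*where the infimum is over all estimators. This remains true if the supremum is restricted to controllers of order at most $(\log N)^2$.*

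**Corollary 1.** *Suppose Assumptions 1 to 4 hold, $M>1$, and $\Theta$ has nonempty interior. Then the minimax risk over $\mathcal L$ is $N^{-\gamma_1+o(1)}$ if $m\ge1$, and $N^{-\gamma_2+o(1)}$ if $m=0$.*

*Proof.* Combine Statement 1 with Statement 2 at an interior loop with $S\equiv1$. This loop is low-order exactly when $m\geq1$. ∎

### 5.1 Preliminaries

We rescale time so that $h=1$. The two horizontal edges of $\Sigma$ form the set $\Upsilon=\{\operatorname{Re}s<0,\ \operatorname{Im}s=\pm\pi\}$. The letter $c$ denotes positive constants that may change from line to line.

*Sampling.* Write $\langle\varphi\rangle=\frac1{2\pi i}\oint\varphi(s)\,ds$, where the contour surrounds $K$ inside $\Sigma$. The step response of $[S,T]^\top$ at time $k$ is
$$\sum_{j\le k}g_j=\big[\,S(0)+\langle e^{ks}S/s\rangle,\ \ T(0)+\langle e^{ks}T/s\rangle\,\big]^\top. \tag{4}$$
Hence $g_j$ decays geometrically, uniformly over $\mathcal L$. The same contour shows that the continuous-time impulse responses of $S$ and $T$ have uniformly bounded total variation.

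For $\varphi$ holomorphic in $\Sigma\setminus K$, define
$$\varphi^\sharp(s)=\frac1{2\pi i}\oint\frac{e^s\,\varphi(\lambda)}{e^s-e^\lambda}\,d\lambda,$$
with the contour close to $K$. This is a holomorphic function of $z=e^s$ on $\mathbb C\setminus E$, including $z=0$. For $|z|\ge1$ it equals $\sum_{k\ge0}\langle e^{ks}\varphi\rangle z^{-k}$. The kernel $e^s/(e^s-e^\lambda)$ differs from $1/(s-\lambda)$ by a function holomorphic on $\Sigma\times\Sigma$. Therefore
$$\varphi^\sharp-\varphi\ \text{ extends holomorphically across }K. \tag{5}$$

*Polynomials.* For $\theta\in\Theta$, consider the Sylvester map
$$(\delta A,\delta B)\mapsto A\,\delta B-B\,\delta A \tag{6}$$
on parameter increments, so that $\delta A(0)=0$, $\deg\delta A\le n$ and $\deg\delta B\le m$. An element of its kernel has $\delta A$ divisible by $A$, and is therefore zero. Thus (6) is a bijection onto the polynomials of degree at most $n+m$. Its inverse is bounded uniformly over $\Theta$.

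If $X_1,\dots,X_q$ are linearly independent polynomials, then
$$\det\big[X_l(s+2\pi ij)\big]_{j,l=1}^q\not\equiv0. \tag{7}$$
To see this, change basis so that the degrees are distinct, and take successive differences of the rows. The leading coefficient is a nonzero multiple of the Vandermonde determinant of the degrees.

*Profiles.* We work with sequences indexed by $\varepsilon\to0$ and write $\ell=\log(1/\varepsilon)$. We suppress the index and pass to subsequences freely. The constant $-\infty$ is allowed as a subharmonic function. Three standard facts are needed.

- **(P1)** Let $W$ be a locally uniformly bounded sequence of vector-valued holomorphic functions on a domain. Along a subsequence, $\ell^{-1}\log|W|$ converges almost everywhere to a subharmonic function $f\le0$, which we call its *profile*. For every compact set $X$, $\limsup\ell^{-1}\log\max_X|W|\le\max_Xf$ [10, Thm. 4.1.9].
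- **(P2)** An inequality between subharmonic functions that holds almost everywhere holds everywhere. This follows by averaging over small discs.
- **(P3)** If a subharmonic function is bounded above by a constant on a connected set with more than one point, the same bound holds on the closure of that set within the domain [16, Thm. 3.8.3].

All subharmonic functions below are bounded above, so the point at infinity can be ignored in the maximum principle [16, Thm. 3.6.9]. All profiles are invariant under complex conjugation, because the coefficients are real.

### 5.2 The upper bound

The key step is a deterministic stability estimate. A *limit point* of a set of loops is a pair $(\theta,S)$ obtained with $S$ converging locally uniformly outside $K$, including at infinity. The limit $S$ need not be rational. It satisfies (1), and Definition 2 applies to it.

**Lemma 1.** *Let $\mathcal K\subset\mathcal L$ and $a_0>0$. Suppose either that $a_0<2\gamma_1$, or that $a_0<2\gamma_2$ and $\mathcal K$ has no low-order limit point. Then*
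$$|\theta_1-\theta_2|\le c\,d(\xi_1,\xi_2)^{a_0}\qquad\text{for all }\xi_1\in\mathcal L,\ \xi_2\in\mathcal K.$$

*Proof.* Put $\tau=|A_2B_1-A_1B_2|$. By (6), $|\theta_1-\theta_2|\le c\tau$. If the lemma is false, there are pairs of loops and numbers $\varepsilon\to0$ with $d(\xi_1,\xi_2)\le\varepsilon$ and $\tau\ge\varepsilon^{a_0}$.

We may assume that $\tau=\varepsilon^{a+o(1)}$ with $0\le a\le a_0$. In particular, $\varepsilon=o(\tau)$. By compactness and Montel's theorem, we may also assume that $\theta_1$, $\theta_2$, $S_2$ and
$$D=(A_2B_1-A_1B_2)/\tau$$
converge. Denote the limits of $A_2,S_2,D$ by $A_\infty,S_\infty,D_\infty$. Then $D_\infty\ne0$ and $S_\infty(0)\neq0$.

*Step 1: the residual.* Define
$$U=\Big(\frac{S_1-S_2}{s}\Big)^\sharp,\qquad Y=\Big(\frac{T_1-T_2}{s}\Big)^\sharp,\qquad H=A_1Y-B_1U.$$
By (4), $(S_1-S_2)(0)$ and $(T_1-T_2)(0)$ have modulus at most $\varepsilon$. The series coefficients of $U$ and $Y$ are tail sums of pulse response differences, up to sign. They are at most $\varepsilon$ in modulus and also decay geometrically. Hence $U,Y=O(\varepsilon\ell)$ for $\operatorname{Re}s\ge0$.

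Let $p$ be the profile of $(U,Y)$ and $f$ the profile of $H$, on $\mathbb C\setminus(K+2\pi i\mathbb Z)$. Then $p$ has period $2\pi i$, $f\le p\le0$, and $p\le-1$ for $\operatorname{Re}s\ge0$.

By (7), the values $H(s)$ and $H(s-2\pi i)$ determine $(U,Y)(s)$ through a matrix whose limit is invertible outside a finite set. Thus $p(s)=\max\{f(s),f(s-2\pi i)\}$. On the upper edge we have $s-2\pi i=\bar s$, and so
$$p=f\quad\text{on }\Upsilon. \tag{8}$$

By (5), $H-\Phi$ is holomorphic in $\Sigma$, where
$$\Phi=\frac{A_1(T_1-T_2)-B_1(S_1-S_2)}{s}=\tau\,\frac{DS_2}{sA_2}. \tag{9}$$
It is locally uniformly bounded there, by the maximum principle. Let $\tilde f$ be its profile. On $\Sigma\setminus K$,
$$f\le\max\{\tilde f,-a\},\qquad \tilde f\le\max\{f,-a\}. \tag{10}$$

*Step 2: the residual is $o(\tau)$ near $K$.* Define $b\in[0,a]$ by $-b=\max\{\max_K\tilde f,\,-a\}$. By (10) and upper semicontinuity, $\limsup f\le-b$ at $\partial K$. Lemma A.2 with $\Lambda=-2+(2-b)\omega$, together with (8), gives
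$$p=f\le-1+(1-b/2)\,\omega\quad\text{on }\Upsilon. \tag{11}$$
The harmonic function $-1+(1-b/2)\omega-b\nu/2$ therefore dominates $f$ on the whole boundary of $\Sigma\setminus K$. It dominates $f$ inside as well, which we write as
$$f+b\le-(2-\omega-\nu)(\Gamma-b/2)\quad\text{in }\Sigma\setminus K.$$
Since $b<2\gamma_2$, we have $f<-b$ in a thin collar around $K$.

If $b<a$, then (10) gives $\tilde f<-b$ on a contour in this collar, and hence on $K$. This contradicts the definition of $b$. Thus $b=a$. By (P1), $H=o(\tau)$ locally uniformly in the collar.

*Step 3: the case without low-order limit points.* The functions $(\Phi-H)/\tau$ are holomorphic in $\Sigma$ and converge in the collar to $D_\infty S_\infty/(sA_\infty)$. This limit therefore extends holomorphically across $K$.

Since $G_j(0)=T_j(0)/S_j(0)$, we also have $\tau D(0)=G_1(0)-G_2(0)=O(\varepsilon)$. Hence $D_\infty(0)=0$. It follows that $(D_\infty/s)\,S_\infty/A_\infty$ is entire. It has polynomial growth, so it is a polynomial.

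Thus $S_\infty/A_\infty$ is strictly proper and rational, with denominator dividing $D_\infty/s$. Its degree is less than $n+m$, contrary to the hypothesis.

*Step 4: the case $a_0<2\gamma_1$.* By (11) and Lemma A.1,
$$p\le-1+(1-a/2)\,\omega_0<-a\quad\text{on }\Upsilon.$$
Regard $p$ as a subharmonic function of $z=e^s$. By (P3) and upper semicontinuity, $p<-a$ also in a neighborhood of $z=0$. Hence, for a sufficiently negative $\alpha_0$, we have $U,Y=o(\tau)$ uniformly on the boundary of the rectangle $\alpha_0\le\operatorname{Re}s\le0$, $|\operatorname{Im}s|\le\pi$.

For $\operatorname{Re}s>0$, Cauchy's formula and (5) give
$$(S_1-S_2)(s)-(S_1-S_2)(0)=\frac{s}{2\pi i}\oint\frac{U(\lambda)}{s-\lambda}\,d\lambda .$$
Moving the contour to the rectangle shows that $(S_1-S_2)(s)=o(\tau)$. In the same way, $(T_1-T_2)(s)=o(\tau)$. By (9), $D_\infty S_\infty$ vanishes in the right half-plane, which is impossible. ∎

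*Proof of Statement 1.* We can write $x_k=\sum_{i\le k}g_ir_{k-i}+\eta_k$. The sequence $\eta$ is independent of $r$ and has fourth moments bounded uniformly over $\mathcal L$.

As sequences in $k$, the terms $r_{k-i}r_{k-j}$ with $i\neq j$, $r_{k-j}^2-1$ and $\eta_kr_{k-j}$ are martingale differences, the last one conditionally on $\eta$. By the Burkholder and Minkowski inequalities, the $L^4$ norm of $\hat g_j-g_j$ is $O(N^{-1/2})$, uniformly in $j\le J$ and $\xi$.

The choice of $\hat\xi_N$ in (2) and the geometric decay of the pulse responses give
$$d(\hat\xi_N,\xi)\le2\sum_{j\le J}|\hat g_j-g_j|+O(1/N).$$
Hence $\mathbb E\,d(\hat\xi_N,\xi)^4\le c(\log N)^8/N^2$. This is summable, so $d(\hat\xi_N,\xi)\to0$ almost surely. Lemma 1 gives consistency. Together with Jensen's inequality, it also gives
$$\sup_{\mathcal K}\mathbb E|\hat\theta_N-\theta|\le c\big((\log N)^2N^{-1/2}\big)^{a_0}.$$

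It remains to choose $\mathcal K$ and $a_0$.

- Any $a_0<2\gamma_1$ is allowed with $\mathcal K=\mathcal L$.
- If $m=0$, no limit point is low-order, because $S/A$ is nonzero and vanishes to order at least $n$ at infinity. Any $a_0<2\gamma_2$ is then allowed with $\mathcal K=\mathcal L$.
- By Kronecker's theorem, being low-order means that all minors of size $n+m$ vanish in the Hankel matrix of $S/A$ at infinity. This is a closed condition. If $\xi_0$ is not low-order, any $a_0<2\gamma_2$ is therefore allowed with $\mathcal K=\mathcal N_\rho(\xi_0)$ for small $\rho$. ∎

### 5.3 The lower bound

We now show that the exponents in Lemma 1 cannot be improved.

**Lemma 2.** *Let $\xi_0$ be interior, $\rho>0$ and $2\gamma(\xi_0)<a<1$. For all small $\varepsilon$ there are $\xi',\xi''\in\mathcal N_\rho(\xi_0)$, with controllers of order at most $\ell^{3/2}+O(1)$, such that*
$$d(\xi',\xi'')=O(\varepsilon\ell),\qquad|\theta'-\theta''|\ge c\,\varepsilon^a.$$

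*Proof.* Decrease $\rho$ so that the strict inequalities in (1) persist within distance $\rho$ of $S_0$. Put $\tau=\varepsilon^a$ and $\kappa=1-a$. Note that
$$\kappa<1-2\gamma_1=\frac{\omega_0}{2-\omega_0}. \tag{12}$$

*Step 1: candidate loops.* Choose a real polynomial $D$ of degree exactly $n+m-1$ with all zeros in $K^\circ$. If $\xi_0$ is low-order, choose it so that $DS_0/A_0$ is a polynomial.

By (6), there is a fixed vector $\vartheta\ne0$ such that the plant $G=B/A$ with parameter $\theta_0+\tau\vartheta$ satisfies
$$G-G_0=\tau\,\frac{sD}{AA_0}.$$
Fix a real point $s_*\in K^\circ$. Let $\mathcal V$ be the space of real polynomials in $1/(s-s_*)$ of degree at most $\ell^{3/2}$. Consider
$$\xi'=(\theta_0,\ S_0+\phi_2),\qquad \xi''=(\theta_0+\tau\vartheta,\ S_0+\phi_1+\phi_2),$$
where $\phi_1,\phi_2\in\mathcal V$, $\|\phi_j\|\le\rho/3$ and $\phi_1(0)=0$. For small $\varepsilon$, these loops lie in $\mathcal N_\rho(\xi_0)$ and have the stated orders and separation.

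By (4), their step responses differ at time $k$ by
$$\Big[\big\langle e^{ks}\phi_1/s\big\rangle,\ \ \big\langle e^{ks}G\phi_1/s\big\rangle+\tau\Big\langle e^{ks}\,\frac{D(S_0+\phi_2)}{AA_0}\Big\rangle\Big]^\top. \tag{13}$$
It suffices to choose $\phi_1,\phi_2$ so that this sequence has norm less than $\varepsilon$ in the Hilbert space of square-summable sequences. Geometric decay then gives $d=O(\varepsilon\ell)$. Suppose that no such choice exists along a sequence $\varepsilon\to0$.

*Step 2: a dual certificate.* The sequences (13) form a compact convex set. Normalizing its element of least norm gives a real unit vector $(P_k,Q_k)_{k\ge0}$ whose inner product with every element is at least $\varepsilon$.

Put $P=\sum P_ke^{ks}$ and $Q=\sum Q_ke^{ks}$. These functions have period $2\pi i$ and are locally uniformly bounded in the left half-plane. Scale them by a factor at most one so that the inner product at $\phi_1=\phi_2=0$ equals $\varepsilon$. That is,
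$$\Big\langle\frac{QDS_0}{AA_0}\Big\rangle=\varepsilon^\kappa. \tag{14}$$
All inner products remain positive, and the constraints on $\phi_1,\phi_2$ are symmetric about zero. Therefore
$$\big|\langle(P+GQ)\phi_1/s\rangle\big|\le c\,\varepsilon\|\phi_1\|,\qquad \Big|\Big\langle\frac{QD\phi_2}{AA_0}\Big\rangle\Big|\le c\,\varepsilon^\kappa\|\phi_2\| \tag{15}$$
for all $\phi_1,\phi_2\in\mathcal V$ with $\phi_1(0)=0$. Since $K$ is symmetric, (15) extends to complex coefficients.

For $w$ in a compact subset of $K^\circ$, take the proper test functions
$$\phi_1=\frac{sA}{(s-w)^{n+1}},\qquad\phi_2=\frac{AA_0}{D\,(s-w)^{n-m+1}}.$$
They are holomorphic and uniformly bounded in a fixed neighborhood of the complement of $K^\circ$ in the Riemann sphere. The Bernstein–Walsh theorem gives geometrically convergent polynomial approximation for functions holomorphic near a closed Jordan region [16, §6.3]. We apply it in the variable $1/(s-s_*)$. The test functions are then within $O(e^{-c\ell^{3/2}})=o(\varepsilon)$ of the complex span of $\mathcal V$. Subtracting a constant preserves $\phi_1(0)=0$.

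The functionals in (15) are uniformly bounded with respect to $\|\cdot\|$. Hence Cauchy's formula gives
$$(AP+BQ)^{(n)}(w)=O(\varepsilon),\qquad Q^{(n-m)}(w)=O(\varepsilon^\kappa).$$
Integrating from $s_*$, we obtain real polynomials $\Pi$ and $\Xi$, of degrees less than $n$ and $n-m$ respectively, such that
$$R:=AP+BQ-\Pi=O(\varepsilon),\qquad Q-\Xi=O(\varepsilon^\kappa) \tag{16}$$
locally uniformly in $K^\circ$. They are Taylor polynomials at $s_*$, so their coefficients are bounded.

Subtracting a constant from $Q$ does not affect (14), because $DS_0/(AA_0)$ is holomorphic outside $K$ and $O(s^{-2})$. It changes $\Pi$ by a multiple of $B$ and leaves $R$ unchanged. We use a bounded constant to make the coefficient vectors of $\Pi$ and $B$ orthogonal.

On a contour in $K^\circ$ around the zeros of $A$, (16) gives $(\Pi-B\Xi)/A=P+O(\varepsilon^\kappa)$. The left side is strictly proper, and $P$ is holomorphic inside the contour. Taking Cauchy integrals at points outside the contour yields $\Pi-B\Xi=O(\varepsilon^\kappa)$. It follows that
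$$P,Q=O(|\Pi|+\varepsilon^\kappa)\quad\text{locally uniformly in }K^\circ. \tag{17}$$

*Step 3: profiles.* Let $\mu=\lim\ell^{-1}\log(1/|\Pi|)\in[0,\infty]$ and $\bar\kappa=\min\{\kappa,\mu\}$. On the left half-plane, let $f$ be the profile of $R$ and $p$ the profile of $(P,Q,|\Pi|)$. Then $p$ is periodic, $f\le p\le0$ and $p\ge-\mu$. By (16), (17) and (P3),
$$f\le-1,\qquad p\le-\bar\kappa\quad\text{on }K. \tag{18}$$
The argument for (8) now gives
$$p=\max\{f,-\mu\}\quad\text{on }\Upsilon. \tag{19}$$

If $\mu<\infty$, the limits of $A$, $B$ and $\Pi/|\Pi|$ are linearly independent. Indeed, only the first has degree $n$, and the other two are nonzero and orthogonal. By (7), in that case
$$p(s)=\max\{f(s-2\pi i),\,f(s),\,f(s+2\pi i)\}. \tag{20}$$

*Step 4: the polynomial $\Pi$ is small.* We claim that
$$2\mu\ge(1+\bar\kappa)\,\omega_0. \tag{21}$$
Suppose instead that $\delta=(1+\bar\kappa)\omega_0-2\mu>0$, and put $\Lambda=\delta-(1+\bar\kappa)\omega$. Write $s=\alpha+i\beta$. By Lemma A.1, $\Lambda\ge-2\mu$ on $\Upsilon$, and $\Lambda=-2\mu+O(e^\alpha)$.

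By (18) and (19), Lemma A.2 applies, so $f+p\le\Lambda$ on $\Upsilon$. On the rest of the boundary of $\Sigma\setminus K$, we have $\limsup(f+p-\Lambda)\le-\delta$. The maximum principle gives
$$f+p-\Lambda\le-\delta e^{\alpha/2}\cos(\beta/2)\quad\text{in }\Sigma\setminus K.$$

Fix $\alpha_0<\min_K\operatorname{Re}s$. The subharmonic function $\psi(s)=f(s)+f(s-2\pi i)-\Lambda(s)$ is symmetric about $\beta=\pi$. Since $f(s-2\pi i)\le p(s)$, it satisfies
$$\psi\le-\delta e^{\alpha/2}|\cos(\beta/2)|\qquad(\alpha<\min_K\operatorname{Re}s,\ \ 0\le\beta\le2\pi).$$
On the segment $\alpha=\alpha_0$, it is strictly negative. At $\beta=\pi$ this follows from the submean inequality. By upper semicontinuity, its maximum on the segment is negative.

Consider the harmonic function
$$\chi(s)=\operatorname{Im}\big[(s-i\pi)e^{s/2}\big]$$
on the half-strip $\alpha\le\alpha_0$, $0\le\beta\le2\pi$. It is bounded, equals $-\pi e^{\alpha/2}$ on both horizontal sides, and equals $\alpha e^{\alpha/2}$ on $\beta=\pi$. The maximum principle gives $\psi\le c\chi$ for a small $c>0$. On $\beta=\pi$ we have $\psi=2(f+\mu)+O(e^\alpha)$. Thus
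$$f+\mu\le-c|\alpha|e^{\alpha/2}\quad\text{on }\Upsilon,\text{ for all sufficiently negative }\alpha. \tag{22}$$

By (19), $p=-\mu$ on these parts of $\Upsilon$. The harmonic measure of the end of a half-strip of width $2\pi$ is $O(e^{\alpha/2})$. Hence $p+\mu=O(e^{\alpha/2})$ in $\Sigma$. By periodicity,
$$f+\mu\le p+\mu\le c\,e^{\alpha/2}\quad\text{for all }\beta\text{ and all sufficiently negative }\alpha. \tag{23}$$

Take the two rectangles of width $2$ and height $2\pi$ centered at $\alpha$ and $\alpha+2\pi i$. Each has a side on $\Upsilon$, with a fixed positive harmonic measure at the center. We use (22) on that side and (23) on the others. The factor $|\alpha|$ dominates, so $f<-\mu$ at both centers when $\alpha$ is sufficiently negative. By symmetry, the same holds at $\alpha-2\pi i$. Then (20) gives $p(\alpha)<-\mu$, which is impossible. This proves (21).

If $\mu\le\kappa$, then (21) gives $\mu\ge\omega_0/(2-\omega_0)$, contrary to (12). Therefore
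$$\mu>\kappa=\bar\kappa,\qquad 2\mu\ge(1+\kappa)\,\omega_0. \tag{24}$$

*Step 5: low-order loops.* Choose polynomials $X_1,X_2$ of bounded degree and with bounded coefficients such that $X_1A+X_2B=1$. Then
$$Q=X_2(\Pi+R)+A(X_1Q-X_2P).$$
Since $DS_0/A_0$ is a polynomial, the last term contributes nothing to (14). Moving the contour into $K^\circ$ gives $\varepsilon^\kappa=O(|\Pi|+\varepsilon)$. This contradicts $\kappa<\min\{\mu,1\}$.

*Step 6: all other loops.* Here $a>2\gamma_2$. Put $\Lambda=-(1+\kappa)\omega$. By (24), $\Lambda\ge-2\mu$ on $\Upsilon$, so Lemma A.2 applies. Together with (19), it gives $p\le\Lambda/2$ on $\Upsilon$.

Comparing $p$ with the harmonic function $\Lambda/2+(1-\kappa)\nu/2$ yields
$$p+\kappa\le(2-\omega-\nu)(\Gamma-a/2)\quad\text{in }\Sigma\setminus K.$$
Let $s_1\in\partial K$ satisfy $\Gamma(s_1)=\gamma_2$. Near $s_1$, we have $p<-\kappa$ outside $K$ and $p\le-\kappa$ on $K$. The submean inequality gives $p(s_1)<-\kappa$. By upper semicontinuity, $p<-\kappa$ at some point of $K^\circ$. By the maximum principle, this holds throughout $K^\circ$.

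Hence $Q=o(\varepsilon^\kappa)$ on a contour in $K^\circ$ that encloses the poles of $S_0/(AA_0)$. This contradicts (14). ∎

*Proof of Statement 2.* Apply Lemma 2 with $\varepsilon=N^{-1/2}(\log N)^{-2}$. For large $N$, the two controllers have order at most $(\log N)^2$.

Given $(r,v)$, the data under the two loops are Gaussian with the same covariance. The Kullback–Leibler divergence between the laws of the data is therefore at most
$$\frac1{2\sigma^2}\sum_{k<N}\mathbb E\Big|\sum_{j\le k}\big(g_j(\xi')-g_j(\xi'')\big)\big(r_{k-j}-v(t_{k-j})\big)\Big|^2\le cN\,d(\xi',\xi'')^2,$$
which tends to zero. The total variation distance also tends to zero. By the two-point bound [19, Ch. 2], every estimator has risk at least $(1/4-o(1))|\theta'-\theta''|$ at one of the two loops. This is at least $N^{-a/2-o(1)}$. Letting $a$ decrease to $2\gamma(\xi_0)$ completes the proof. ∎

**Remark 1.** Theorem 1 and Statement 1 cover the case $e_k=0$ studied in [6]. Statement 2 uses the sensor noise, and we do not claim it for $e_k=0$. It concerns uniform accuracy, and does not exclude a faster rate at one fixed loop or under a fixed known bound on the controller order.

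## 6 Examples and oversampling

### 6.1 Discs

Suppose that $E$ is the disc with real diameter $[z_1,z_2]\subset(0,1)$, and let $\lambda_j=\operatorname{artanh}z_j$. A Möbius map of the unit disc centers $E$ at the origin, which gives
$$\omega_0=\frac{\log\tanh\frac{\lambda_1+\lambda_2}{2}}{\log\tanh\frac{\lambda_2-\lambda_1}{2}}.$$

| Diameter of $E$ | $\omega_0$ | $\gamma_1$ |
|---|---|---|
| $[0.5,\,0.9]$ | $0.317$ | $0.406$ |
| $[0.1,\,0.9]$ | $0.812$ | $0.158$ |

Both regions satisfy the Nyquist condition with a wide margin. Even so, under the conditions of Corollary 1 with $m\ge1$, the second has a minimax error of about $N^{-0.158}$.

### 6.2 Oversampling and digital control

A signal held over periods of length $h$ is also held over periods of length $h/q$, for any positive integer $q$. Theorem 1 and Statement 2 therefore apply when $u$ and $y$ are sampled $q$ times faster, with the exponents computed for $h/q$. They apply in particular to estimators that oversample only the input. No fixed oversampling factor restores the rate $N^{-1/2}$.

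Faster sampling does improve the exponent. For fixed $K$ and small $h$, the set $E$ lies between two discs of the above form. Their hyperbolic radii are bounded above and below, and their hyperbolic centers lie at a Euclidean distance of order $h$ from the unit circle. The disc formula then shows that $\omega_0$, and hence $1/2-\gamma_1$, is of exact order $h$.

With a digital controller, the sampled maps satisfy $T_{\mathrm d}=G_{\mathrm d}S_{\mathrm d}$, where $G_{\mathrm d}$ is the zero-order-hold equivalent of the plant. At frequencies where $S_{\mathrm d}$ is bounded away from zero, $G_{\mathrm d}$ is thus a locally Lipschitz function of the pulse responses, whatever the controller order. Lemmas 1 and 2 show that an analog controller replaces this by Hölder dependence, with critical exponent $2\gamma(\xi_0)<1$.

## 7 Conclusions

The gap between analog and digital feedback found in [6] for two algorithms reflects a limit on all estimators when the controller is unknown and of unrestricted order. Without a restriction on the loop, the plant is not identifiable. For bounded classes with poles in a known smooth region inside the Nyquist strip, consistent estimation is possible under a white reference. With held disturbances and Gaussian sensor noise, the best local rate exponent is exactly $\gamma_1$ or $\gamma_2$, and one estimator attains both.

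The factor $N^{o(1)}$ is not determined here, and (2) is not convex in $\theta$. It remains open whether an iteration as simple as SRIVC can attain these exponents.

## Appendix

We keep the normalization $h=1$.

**Lemma A.1.** *We have $\omega=\omega_0+O(e^{\operatorname{Re}s})$ as $\operatorname{Re}s\to-\infty$, and $\omega\le\omega_0$ on $\Upsilon$. The function $\Gamma$ extends continuously to $\partial K$, and $0<\gamma_1<\gamma_2<1/2$.*

*Proof.* The function $\tilde\omega$ is continuous and superharmonic in the unit disc, and harmonic near $0$. This gives the expansion. The maximum principle gives $0<\omega_0<1$, so $0<\gamma_1<1/2$.

Suppose that $\tilde\omega(z_0)>\omega_0$ for some $z_0\in(-1,0)$. By the maximum principle, the component of $\{\tilde\omega>\omega_0\}$ containing $z_0$ meets $E$. Since $E$ is connected, this component contains $E$, and hence a positive real point. Join $z_0$ to that point by a path in the component. Fold the path into the closed upper half-plane and add its mirror image. The resulting closed curve winds around $0$, and $\tilde\omega>\omega_0$ on it. The minimum principle gives $\tilde\omega(0)>\omega_0$, a contradiction.

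The functions $1-\omega$ and $1-\nu$ are smooth up to $\partial K$ and vanish there. By Hopf's lemma, their normal derivatives pointing away from $K$ are positive. Hence $\Gamma$ extends continuously, with the boundary values given in Definition 1.

Finally, consider the bounded harmonic functions
$$(1-\omega)-\gamma_1(2-\omega-\nu)\qquad\text{and}\qquad\omega-\nu$$
in $\Sigma\setminus K$. Both vanish on $\partial K$. Both are nonnegative on $\partial\Sigma$, the first because $\omega\le\omega_0$ there. Neither is identically zero. Hopf's lemma then gives $\gamma_1<\Gamma<1/2$ on $\partial K$. ∎

**Lemma A.2.** *Let $f\le p\le0$ be subharmonic on $\Omega=\{\operatorname{Re}s<0\}\setminus(K+2\pi i\mathbb Z)$ and invariant under conjugation, and let $p$ have period $2\pi i$. Let $\Lambda$ be a real affine function of $\omega$. Assume that:*

1. *$\limsup(f+p-\Lambda)\le0$ at every point of $\partial K$ and of the segment $[-i\pi,i\pi]$;*
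2. *at every point of $\Upsilon$, either $f=p$ or $f+p\le\Lambda$.*

*Then $f+p\le\Lambda$ on $(\Sigma\cup\Upsilon)\setminus K$.*

*Proof.* Suppose not. For small $\eta>0$, the upper semicontinuous function
$$\psi_1=f+p-\Lambda+\eta\operatorname{Re}s$$
has a positive supremum on $(\Sigma\cup\Upsilon)\setminus K$. By the first hypothesis, and since $\psi_1\to-\infty$ as $\operatorname{Re}s\to-\infty$, the supremum is attained.

It cannot be attained in the connected unbounded set $\Sigma\setminus K$, since $\psi_1$ would then be constant there. By symmetry, it is attained at a point $s_0$ of the upper edge. The second hypothesis gives $f(s_0)=p(s_0)$.

Now consider
$$\psi_2(s)=f(s)+f(s-2\pi i)-\Lambda(s)+\eta\operatorname{Re}s$$
on $\Omega\cap\{0<\operatorname{Im}s<2\pi\}$. This function is subharmonic and symmetric about the upper edge. On and below that edge, $\psi_2\le\psi_1$, because $f(s-2\pi i)\le p(s)$. Since $s_0-2\pi i=\bar s_0$, we also have $\psi_2(s_0)=\psi_1(s_0)$.

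Thus $\psi_2$ attains its maximum at the interior point $s_0$. It is therefore a positive constant along the upper edge. This contradicts $\psi_2\to-\infty$ along that edge. ∎
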